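# A short proof of the regret bound for ranking by number of wins

Claude

*Autonomous unpublished manuscript*

**Abstract** Balcan, Bansal, Beygelzimer, Coppersmith, Langford and Sorkin showed that ordering instances by their number of wins turns a pairwise classifier with regret $r$ into a ranking with AUC regret at most $2r$. We prove this theorem by one averaging argument. Replace the classifier's tournament by a uniformly random tournament with the same outdegrees. The regret does not change, and the random tournament repeats each pairwise decision of the ranking with probability at least $1/2$.

**Keywords** Ranking · Reductions · Regret · Random tournaments

## 1 Introduction

In bipartite ranking, each instance in a set carries a hidden label, 0 or 1, and we would like to list the 0s first. The AUC loss of a list is the fraction of differently labeled pairs that it puts in the wrong order. Its *regret* is the excess of its expected loss over the best possible.

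One way to produce a list is to train a classifier to compare two instances, run it on all pairs, and sort the instances by the number of comparisons they win. Balcan et al. (2008) proved that this at most doubles the classifier's regret, whatever the distribution of the data and however ties are broken. This paper gives a short, self-contained proof of their theorem.

**Relation to the original proof** The argument of Balcan et al. has two stages. The first shows that pairwise regrets are additive along an optimal ordering. It then expands both regrets in terms of the $n-1$ adjacent pairs of that ordering, which leaves one counting inequality for each cut. The second stage proves this inequality. It passes to degree sequences by means of Landau's theorem (Landau 1953), relaxes them to real weighted sequences, and applies four transformations until a canonical form is reached. The proof below needs neither stage.

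**Relation to score sequences** The counting inequality is, in different notation, an inequality of Brualdi and Shen (2001) on tournament scores, and it has a short extremal proof. This simplifies the second stage but leaves the first in place. Closer to our method is a theorem of Joe (1988), which uses convex minimization to find win probabilities that have prescribed row sums and favor the player with the larger sum. Section 6 gives both comparisons. Neither result is used in the proof.

**Results** We prove the regret bound (Theorem 1) in its original generality from two facts. First, the loss of a tournament depends only on its outdegrees (Lemma 1). Second, in a uniformly random tournament with given outdegrees, a player beats any player of equal or smaller outdegree with probability at least $1/2$ (Lemma 2). Each has a one-paragraph proof. Section 4 shows where the argument is tight, and Section 5 extends it to more than two labels.

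## 2 Preliminaries

We use the setting of Balcan et al. (2008). As there, the instance space is finite, and the members of a set of $n$ instances are treated as distinct and identified with $1,\dots,n$.

**Classification** For a distribution $P$ on examples $(z,y)$ with $y\in\{0,1\}$, the *error* and the *regret* of a classifier $c$ are
$$e(c,P)=\Pr_{(z,y)\sim P}[c(z)\ne y],\qquad r(c,P)=e(c,P)-\min_{c'}e(c',P).$$

**Tournaments** A *tournament* $t$ on a set $U$ of players assigns a value $t(i,j)\in\{0,1\}$ to each ordered pair of distinct players, with $t(i,j)+t(j,i)=1$. If $t(i,j)=1$, we say that $i$ *beats* $j$. The *outdegree* of $i$ is $\deg_t(i)=\sum_{j\ne i}t(i,j)$. We regard an *ordering* of $U$ as the tournament in which each player beats all later ones.

**Ranking** A *labeled set* $S=(U,y)$ consists of a set $U$ and labels $y_i\in\{0,1\}$ for $i\in U$, not all equal. A pair is *mixed* if its labels differ, and $M(y)$ is the number of unordered mixed pairs. The *loss* of a tournament $t$ on $S$ is
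$$l(t,S)=\frac1{M(y)}\sum_{i\ne j}\mathbf 1(y_i>y_j)\,t(i,j).$$
When $t$ is an ordering, this is its AUC loss.

A *ranking rule* $\pi$ assigns an ordering $\pi_U$ to every set $U$. Its *AUC regret* on a distribution $D$ over labeled sets is
$$r_{\mathrm{AUC}}(\pi,D)=\mathbf E_{S\sim D}\,l(\pi_U,S)-\min_{\pi'}\mathbf E_{S\sim D}\,l(\pi'_U,S),$$
where $\pi'$ ranges over all ranking rules. Under $D$, the sets may vary in size, and the labels may depend on $U$ and on one another in any way.

## 3 The regret of ordering by wins

The reduction of Balcan et al. has a training step and a test step.

> **Algorithm 1** AUC-TRAIN (labeled set $(U,y)$)
>
> 1. For each ordered mixed pair $(i,j)$, form the example $(\langle i,j,U\rangle,\mathbf 1(y_i<y_j))$.
> 2. Learn a classifier $c$ from these examples.

> **Algorithm 2** DEGREE (set $U$, classifier $c$)
>
> 1. For each $i\in U$, count the $j\neq i$ with $c(i,j,U)=1$.
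> 2. List $U$ from the largest count to the smallest, resolving ties in any way.

As in the original paper, a *pairwise classifier* $c$ defines a tournament $c_U(i,j)=c(i,j,U)$ on each set $U$.

Let $\text{AUC-TRAIN}(D)$ be the distribution obtained by drawing $S\sim D$ and choosing one of the $2M(y)$ examples of Algorithm 1 uniformly. If $y_i>y_j$, then $c$ errs on both examples formed from $\{i,j\}$ when $c_U(i,j)=1$, and on neither otherwise. Hence
$$e(c,\text{AUC-TRAIN}(D))=\mathbf E_{S\sim D}\,l(c_U,S).\tag{1}$$

The difficulty is that DEGREE may make a costly decision on a pair that $c_U$ gets right, so the two cannot be compared pair by pair. Such a comparison becomes possible once $c_U$ is replaced by the average of all tournaments with the same outdegrees.

**Theorem 1** (Balcan et al. 2008) *Every distribution $D$ and every pairwise classifier $c$ satisfy*
$$r_{\mathrm{AUC}}(\text{DEGREE}(\cdot,c),D)\le 2\,r(c,\text{AUC-TRAIN}(D)).$$

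*Proof* Fix $U$, and let $Q$ be the conditional distribution of the labels given $U$. The expected loss of a tournament $t$ on $U$ is
$$l_Q(t)=\sum_{i\ne j}t(i,j)\,a(i,j),\qquad\text{where}\quad a(i,j)=\mathbf E_{y\sim Q}\frac{\mathbf 1(y_i>y_j)}{M(y)}.$$
It is minimized by a tournament $t_U^*$ that takes the cheaper direction on every pair, and
$$l_Q(t)-l_Q(t_U^*)=\sum_{i\ne j}t(i,j)\,\max\{0,\;a(i,j)-a(j,i)\}.\tag{2}$$

Let $\pi_U$ be the output of DEGREE. Draw $T$ uniformly from the tournaments on $U$ in which every player has the same outdegree as in $c_U$. By Lemma 1 below, $l_Q(T)=l_Q(c_U)$ for every outcome of $T$. If $\pi_U(i,j)=1$, then $\deg_{c_U}(i)\ge\deg_{c_U}(j)$, so Lemma 2 below gives
$$\pi_U(i,j)\le 2\,\mathbf E_T\,T(i,j)\qquad\text{for all } i\ne j.\tag{3}$$
The coefficients in (2) are nonnegative, and therefore
$$l_Q(\pi_U)-l_Q(t_U^*)\;\le\;2\,\mathbf E_T\big[l_Q(T)-l_Q(t_U^*)\big]\;=\;2\big[l_Q(c_U)-l_Q(t_U^*)\big].$$

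Now average over $U$. The left side becomes at least the AUC regret of DEGREE, because no ordering of $U$ has smaller expected loss than $t_U^*$. By (1), the right side becomes twice the difference between the errors of $c$ and of the classifier $c^*(i,j,U)=t_U^*(i,j)$. This difference is at most the regret of $c$. □

It remains to prove the two lemmas. The first is a count that also appears in the original paper.

**Lemma 1** *For a fixed labeled set $S$, the loss $l(t,S)$ depends only on the outdegrees of the players in $t$.*

*Proof* Let $L$ be the set of players labeled 1. Together they win $\sum_{i\in L}\deg_t(i)$ games, and exactly $\binom{|L|}2$ of these wins are against one another. The rest are the wins of a 1 over a 0, so
$$M(y)\,l(t,S)=\sum_{i\in L}\deg_t(i)-\binom{|L|}2.\tag{4}$$
□

**Lemma 2** *Let $d$ be the outdegree function of a tournament on $U$, and let $T$ be uniform among all tournaments with outdegree function $d$. If $i\ne j$ and $d(i)\ge d(j)$, then $i$ beats $j$ in $T$ with probability at least $1/2$.*

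*Proof* Condition on the results of all games that involve neither $i$ nor $j$. Every other player has a prescribed outdegree, so we now know how many of its two games against $i$ and $j$ it loses. Say that $b$ players lose both games and $m$ players lose exactly one.

This leaves $m+1$ wins to be shared between $i$ and $j$: a win over each of those $m$ players, and the win in the game between $i$ and $j$. Each way of sharing them specifies exactly one tournament, in which all other players have their prescribed outdegrees. That tournament has outdegree function $d$ if and only if $i$ receives $d(i)-b$ of the wins and $j$ receives the other $d(j)-b$. So the share of $i$ is a uniformly random subset of size $d(i)-b$, and it is at least as large as the share of $j$. It therefore contains the win in the game between $i$ and $j$ with probability
$$\frac{d(i)-b}{m+1}\ge\frac12 .$$
Averaging over the conditioning proves the lemma. □

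The bound for losses follows in the same way: multiplying (3) by $a(i,j)$ and summing gives $l_Q(\pi_U)\le2\,l_Q(c_U)$.

## 4 Lower bounds

Balcan et al. used regular tournaments to show that the factor 2 cannot be improved. In the proof above, these are tournaments for which the probability in Lemma 2 is exactly $1/2$ on every pair.

**Example 1** Let $n\ge3$ be odd, and let every player have outdegree $(n-1)/2$ in $c_U$. Lemma 2, applied in both directions, gives $\mathbf E_T\,T(i,j)=1/2$ for all $i\neq j$. By Lemma 1, $c_U$ then has loss $1/2$ under every labeling. Give label 1 to the player that DEGREE lists first and label 0 to the others, and concentrate $D$ on this labeled set. The classifier has regret $1/2$, and the ranking has regret 1.

The convention that $c_U$ is a tournament is also necessary for the theorem.

**Example 2** Concentrate $D$ on $U=\{1,2,3\}$ with labels $0,0,1$. Let $c$ equal 1 on the pairs $(1,3)$, $(2,3)$ and $(3,1)$, and 0 elsewhere, so that $c_U$ is not a tournament. It errs on one of the four ordered mixed pairs and has regret $1/4$. All three counts in Algorithm 2 equal 1, so DEGREE may list player 3 first and incur regret 1.

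## 5 Generalization to real-valued labels

Balcan et al. also treat multipartite ranking, in which the labels are real numbers, not all equal, and
$$l(t,S)=\frac1{M(y)}\sum_{i\ne j}\max\{0,y_i-y_j\}\,t(i,j),\qquad M(y)=\sum_{i<j}|y_i-y_j|.$$
The corresponding classification problem draws the ordered pair $(i,j)$ with probability $|y_i-y_j|/(2M(y))$, so (1) still holds. Since $\max\{0,y_i-y_j\}=y_i-\min\{y_i,y_j\}$, we have
$$M(y)\,l(t,S)=\sum_i y_i\deg_t(i)-\sum_{i<j}\min\{y_i,y_j\}.$$
Thus Lemma 1 holds for this loss too. Lemma 2 does not involve labels. The proof of Theorem 1 now applies with $a(i,j)=\mathbf E_{y\sim Q}[\max\{0,y_i-y_j\}/M(y)]$.

## 6 Relation to score sequences and other work

Number the players from the end of DEGREE's list, so that their outdegrees in $c_U$ satisfy $d_1\le\dots\le d_n$. Player $i$ then has outdegree $i-1$ in $\pi_U$. By (4), the bound $l(\pi_U,S)\le2\,l(c_U,S)$, which with worst-case ties is Theorem 2 of Balcan et al., reads
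$$\sum_{i\in L}d_i\;\ge\;\frac12\sum_{i\in L}(i-1)+\frac12\binom{|L|}2 .$$
This is the strengthening of Landau's inequalities due to Brualdi and Shen (2001). It can be proved by showing that a smallest set $L$ minimizing the difference of the two sides is an initial segment, where Landau's inequality applies. It concerns a single labeling, however. To reach the regret bound from it, Balcan et al. need the additivity lemma, the structure of an optimal ordering and the expansion over cuts. Inequality (3) holds pair by pair, so it can be multiplied by any nonnegative costs, and these three steps disappear. We do not even need to know that $t_U^*$ can be chosen transitive. Bansal et al. (2006) generalize the counting inequality further, and we do not pursue that generalization.

Joe (1988) considered win probabilities $p_{ij}=1-p_{ji}$ with prescribed row sums. He showed that the matrix minimizing $\sum_{i\neq j}\psi(p_{ij})$, for a strictly convex $\psi$, is strongly stochastically transitive (see also Aldous and Kolesnik 2018, Lemma 4). In particular, $p_{ij}\ge1/2$ whenever the sum of row $i$ is at least that of row $j$. Guo et al. (2025) construct other such matrices by martingale transport. Any of these could replace $\mathbf E_T\,T(i,j)$ in our proof, so the existence of a suitable matrix is not new. The contribution here is to observe that such a matrix gives the regret bound directly, and to obtain one by symmetry, with no optimization.

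The device in Lemma 2, redistributing uniformly the opponents that separate two players, is adapted from the "Curveball" trade used to sample binary matrices with fixed margins (Verhelst 2008; Strona et al. 2014). The adaptation is to let the game between the two players enter the trade as one more item.

Ailon and Mohri (2007) gave a simpler analysis than the original one for a different reduction, based on randomized QuickSort, which attains factor 1 in expectation. Their proof uses a special case of Lemma 1, that reversing a directed triangle preserves the loss. Their guarantee does not cover the deterministic algorithm DEGREE. In the present paper, randomness appears only in the analysis.
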